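# First-Discovery Bootstrap: Quantifying Uncertainty in Node Feature Means from Overlapping Snowball Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—Node features of a large network are often estimated from random seeds and the waves around them. The GraphBoot theorem asserts, without a rate, that a node-level bootstrap is consistent when degrees are concentrated and the observed fraction of the network vanishes. We show that this assertion can fail under homophily, and we replace it with a finite-sample theorem for a new bootstrap. The network is any finite undirected graph, the seeds are a simple random sample of at most half of the nodes, and the inclusion probabilities of the discovered nodes are known. The number of waves, their overlap and the observed fraction are unrestricted. For the Hájek estimator, the expected Kolmogorov error of the bootstrap is at most $C\varepsilon$, where $C$ is an absolute constant and $\varepsilon$ measures the largest weight that one seed can bring into the sample. No procedure has a smaller order of error in the worst case. We also prove consistency under a Lindeberg-type condition, and simultaneous validity for $N$ features and $m$ seeds when $\varepsilon\log m\,\log^4N$ is small.

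**Index Terms**—Uncertainty quantification, snowball sampling, bootstrap, Hájek estimator, Berry–Esseen bound.

## 1 Introduction

A snowball sample can contain many more nodes than seeds, but these nodes do not arrive independently. One seed brings in a whole neighborhood, neighbors tend to have similar features, and different neighborhoods overlap. A confidence interval has to account for all three effects.

Akcora, Gel, Kantarcioglu, Lyubchich and Thuraisingham [1] proposed GraphBoot for this task. Their Theorem 1 states that a modified Hájek estimator of the feature mean and its bootstrap version have the same limit law. It assumes that the observed fraction of the network tends to zero. Its argument also assumes concentrated degrees, and approximates the snowball design by a high entropy design. That approximation loses the dependence within neighborhoods, and Section 5.1 shows that the conclusion can fail on a regular graph. A stronger theorem therefore needs a different resampling step.

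Our bootstrap credits each node to the first seed that discovers it, discounted by the chance that a later seed would have found it anyway. We assume $2\le m\le n/2$ seeds among $n$ nodes, and exact inclusion probabilities. With the influence parameter $\varepsilon$ defined in (2), the contributions are as follows.

- On every network and for every number of waves, the bootstrap has expected Kolmogorov error $O(\varepsilon)$. For $\varepsilon\le1/2$, its Gaussian version has coverage error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ (Theorem 1).
- The order $\varepsilon$ is optimal in the worst case among all procedures (Proposition 1).
- Rare hubs are allowed: a Lindeberg condition and a concentrated Hájek denominator suffice for consistency (Theorem 1(d)).
- The new resampling step is consistent for the original estimator of [1], under an influence condition that permits unequal degrees and a nonvanishing observed fraction (Corollary 1).
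- For $N$ features, the joint bootstrap error is $O((\varepsilon\log m)^{1/4}\log N)$ (Theorem 2).

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 gives the algorithm and proves its guarantees. Section 5 contains the counterexample and the lower bound, and Section 6 concludes.

## 2 Related Work

**Inference from link-traced samples.** GraphBoot builds on bootstraps for degree distributions [2], [3]. Exact Horvitz–Thompson estimation from multi-wave snowball samples is developed in [4], [5]. For respondent-driven sampling, central limit theorems [6] and bootstrap consistency results [7], [8] are available in models indexed by a recruitment tree. The recent work [9] estimates network density under an Erdős–Rényi model. We know of no earlier bootstrap error bound for overlapping snowballs on an arbitrary fixed graph.

**Normal approximation.** If nodes became seeds independently, one could apply dependency graph bounds such as [10, Theorem 2.1]. Suppose that each seed reaches $b$ nodes, $n=mb$, the features are of order one, and the standard error is of order $m^{-1/2}$. The dependency degree can be of order $b^2$, and that bound is then of order $b^2/\sqrt m$. Ours is of order $1/\sqrt m$ and holds for a fixed number of seeds. Coverage by balls around independent points is treated in [11], [12]. Michelen and Sahasrabudhe [13] deduce normal approximation for integer variables from a zero-free disc, with a logarithmic loss that is necessary in their generality. We avoid this loss through a Bernstein inequality with the true variance.

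**Borrowed techniques.** Our algorithm uses successive differences [14] and wild bootstrap multipliers [15]. Martingales that reveal a random vertex set one point at a time are used for hypergraph edge counts in [16]. Bounding an exponential moment through a variance proxy, and recursing on the proxy, are ideas found in [17] and [18], respectively. Lemma 3 adapts the Kirkwood–Salsburg method for many-body lattice gases [19], with a recursion in the number of particles as in [20]. Theorem 2 uses the smoothing method of [21].

## 3 Problem Statement and Preliminaries

**Network.** Let $\mathcal G=(V,E,F)$ be a finite undirected network with $n$ nodes and real features $F=(f_v)_{v\in V}$. Features are fixed. Random features that are independent of the seed selection are handled by conditioning. The target is $\bar F=n^{-1}\sum_vf_v$. Put $u_v=f_v-\bar F$ and $M=\max_v|u_v|$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

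**Seeds and waves.** Seeds $s_1,\dots,s_m$ are drawn uniformly without replacement, where $2\le m\le n/2$ throughout. Write $S=\{s_1,\dots,s_m\}$ and $n_i=n-i+1$. Fix a number of waves $d\ge0$. Let $B_v$ be the ball of radius $d$ around $v$, and let $b_v=|B_v|$. The discovered set is $\mathcal S=\bigcup_iB_{s_i}$. Define

$$r_{v,i}=\prod_{k=i+1}^m\Big(1-\frac{b_v}{n_k}\Big)_+,\qquad \pi_v=\Pr\{v\in\mathcal S\}=1-r_{v,0}.$$

**Estimator.** The Horvitz–Thompson mean of $h:V\to\mathbb R$ and the Hájek estimator of $\bar F$ are

$$T(h)=\frac1n\sum_{v\in\mathcal S}\frac{h_v}{\pi_v},\qquad t=\frac{T(f)}{T(1)}.\tag{1}$$

Thus $t-\bar F=T(u)/T(1)$. Let $\sigma^2=\operatorname{Var}T(u)$, and assume $\sigma>0$.

**Required data.** The weights need $n$ and the ball sizes of the discovered nodes. For $d=1$, degrees suffice. For larger $d$, ball sizes may require extra queries [5].

If only degrees are available, one can instead apply our results with one wave to the feature $P^{d-1}f$. Here $P$ is the symmetric stochastic Metropolis matrix, with entries $1/(1+\max(\deg v,\deg w))$ on edges and the remaining mass on the diagonal. This feature also has mean $\bar F$. Its values on the seeds and their neighbors are determined by the $d$-wave data and the degrees of the discovered nodes.

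**Influence of a seed.** Define

$$\Delta_x=\sum_{v\in B_x}\frac{|u_v|}{n\pi_v},\quad \Delta=\max_x\Delta_x,\quad \Lambda=\max_x\sum_{v\in B_x}\frac1{n\pi_v},\quad \varepsilon=\frac\Delta\sigma+\sqrt\Lambda.\tag{2}$$

With $y=mb_v/n$ we have $y/(1+y)\le1-e^{-y}\le\pi_v\le y$. Averaging over $x$ for the lower bound, we obtain

$$\frac1m\le\Lambda\le\max_x\Big(\frac1m\sum_{v\in B_x}\frac1{b_v}+\frac{b_x}n\Big).$$

Inequality (7) below gives $\sigma^2\le M^2\Lambda$, so $\varepsilon\le2M\Lambda/\sigma$. For example, if all balls have the same size $b=O(n/m)$, then $\varepsilon=O(M/(m\sigma))$. This is $O(m^{-1/2})$ when $\sigma$ is of order $M/\sqrt m$, however large $b$ is.

## 4 Node Feature Bootstrap Algorithm

**First-discovery scores.** For $h:V\to\mathbb R$, the discounted gain from taking $x$ as the $i$th seed is

$$g_i(x)=\sum_{v\in B_x\setminus(B_{s_1}\cup\dots\cup B_{s_{i-1}})}\frac{h_v\,r_{v,i}}{n\pi_v}.$$

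We compare the gain of $s_i$ with the gain that the next seed would have had in its place:

$$D_i=\sqrt{\frac{n_{i+1}}{2n_i}}\,\big(g_i(s_i)-g_i(s_{i+1})\big),\qquad1\le i<m.\tag{3}$$

Both gains involve only discovered nodes.

> **Algorithm 1: First-discovery bootstrap.**
>
> 1. Compute $t$ from (1).
> 2. Compute the scores (3) with $h=f-t$, and put $\hat\sigma^2=\sum_iD_i^2$.
> 3. For each replicate, draw independent multipliers $\gamma_i$ with mean $0$, variance $1$ and $\mathbb E|\gamma_i|^3\le2$, independently of the sample. Put $t^*=t+\sum_i\gamma_iD_i$.
> 4. Return the law of $t^*-t$ as an estimate of the law of $t-\bar F$.

Random signs and standard normal multipliers are both allowed. With the latter, the ideal bootstrap interval of level $2\Phi(z)-1$ is $t\pm z\hat\sigma$, where $\Phi$ is the standard normal distribution function.

**Algorithmic complexity.** Given the balls and weights, the scores take $O(\sum_ib_{s_i})$ operations. Each replicate then takes $O(m)$ operations.

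**Consistency of the estimator.** Let $\Pr^*$ denote probability given the sample, and put

$$\mathcal K=\sup_x\big|{\Pr}^*\{t^*-t\le x\}-\Pr\{t-\bar F\le x\}\big|.$$

**Theorem 1 (Accuracy of the node feature bootstrap).** *For every network, every $d\ge0$ and every $2\le m\le n/2$ with $\sigma>0$, the following hold.*

*(a)* $\sup_x|\Pr\{t-\bar F\le\sigma x\}-\Phi(x)|\le C\varepsilon$.

*(b)* $\mathbb E\mathcal K\le C\varepsilon$.

*(c) If $\varepsilon\le1/2$, then for all $z>0$,*
$$\big|\Pr\{|t-\bar F|\le z\hat\sigma\}-(2\Phi(z)-1)\big|\le C\varepsilon\sqrt{\log(1/\varepsilon)}.$$

*(d) Along a sequence of such problems, suppose that $\operatorname{Var}T(1)\to0$ and that, for every $\delta>0$,*
$$\mathcal L(\delta):=\frac m{n\sigma^2}\sum_{x\in V}\Delta_x^2\,\mathbf 1\{\Delta_x>\delta\sigma\}\to0.$$
*Then $(t-\bar F)/\sigma$ is asymptotically standard normal and $\mathcal K\to0$ in probability.*

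The proof takes six lemmas. Its starting point is a class of statistics that contains $T(h)$ and is closed under taking the conditional variance of the seed-by-seed martingale.

**Chain statistics.** Extend the seeds to a uniform ordering $s=(s_1,\dots,s_n)$ of $V$, and let $\mathcal F_i$ be generated by $s_1,\dots,s_i$. A *chain statistic* is a finite sum

$$Y=a_0+\sum_\ell a_\ell(1-J_{\ell,m}),\qquad J_{\ell,i}=\prod_{k\le i}\mathbf 1\{s_k\notin A_{\ell,k}\},\tag{4}$$

with real coefficients and fixed sets $A_{\ell,1}\supseteq\dots\supseteq A_{\ell,m}$. The *load* of this representation is $\max_x\sum_{\ell:x\in A_{\ell,1}}|a_\ell|$.

If $A_{\ell,k}=A_\ell$ for all $k$, we call $Y$ a *coverage statistic*. Taking $A_v=B_v$ shows that $T(u)$ and $T(1)$ are coverage statistics with loads $\Delta$ and $\Lambda$. From here through Lemma 5, $\Delta>0$ denotes any bound on the load of the statistic at hand, and $\sigma^2$ denotes its variance.

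Put $p_{\ell,i}=\min(1,|A_{\ell,i}|/n_i)$ and $r_{\ell,i}=\prod_{k=i+1}^m(1-p_{\ell,k})$. When $J_{\ell,i-1}=1$, nesting ensures that no earlier seed lies in $A_{\ell,i}$. Hence $\mathbb E[J_{\ell,i}\mid\mathcal F_{i-1}]=(1-p_{\ell,i})J_{\ell,i-1}$. The martingale differences of $Y$ are therefore

$$\xi_i=\sum_\ell a_\ell r_{\ell,i}J_{\ell,i-1}\big(\mathbf 1\{s_i\in A_{\ell,i}\}-p_{\ell,i}\big)=g_i(s_i)-\mathbb E[g_i(s_i)\mid\mathcal F_{i-1}],\tag{5}$$

where $g_i(x)=\sum_{\ell:x\in A_{\ell,i}}a_\ell r_{\ell,i}J_{\ell,i-1}$. For $Y=T(h)$ this is the gain defined above. We write $D(Y)$ for the score vector (3) built from these gains. It is linear in the coefficients of $Y$.

Let $q_i=\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]$. We have $|g_i|\le\Delta$, $|\xi_i|\le2\Delta$ and $q_i\le\Delta^2$. Since $n_i\ge n/2$ and $p_{\ell,i}r_{\ell,i}=r_{\ell,i}-r_{\ell,i-1}$,

$$\sum_\ell|a_\ell|p_{\ell,i}\le2\Delta,\qquad\sum_ip_{\ell,i}r_{\ell,i}\le1.\tag{6}$$

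Each $\ell$ contributes to at most one of the gains $g_i(s_i)$, so

$$\sigma^2\le\Delta\sum_i\mathbb E|g_i(s_i)|\le\Delta\sum_\ell|a_\ell|\,\mathbb E(1-J_{\ell,m}).\tag{7}$$

In particular, $\operatorname{Var}T(1)\le\Lambda$.

**Lemma 1 (Conditional variances).** *Let $Y$ be a chain statistic. Let $\lambda_i\ge0$ satisfy $\sum_i\lambda_i\le m$ and $\sum_i\lambda_ip_{\ell,i}r_{\ell,i}\le1$ for every $\ell$; for example, $\lambda_i\equiv1$. Then $Q=\sum_i\lambda_iq_i$ is a chain statistic with load at most $6\Delta^2$, and*
$$\operatorname{Var}Q\le256\,\Delta^2\,\mathbb EQ.$$

*Proof.* By (5),

$$q_i=\sum_{\ell,\ell'}a_\ell a_{\ell'}r_{\ell,i}r_{\ell',i}\Big(\frac{|A_{\ell,i}\cap A_{\ell',i}|}{n_i}-p_{\ell,i}p_{\ell',i}\Big)J_{\ell,i-1}J_{\ell',i-1}.$$

Here we omit indices with $|A_{\ell,i}|>n_i$, for which $J_{\ell,i-1}\equiv0$. The product $J_{\ell,i-1}J_{\ell',i-1}$ corresponds to the chain whose sets are $A_{\ell,k}\cup A_{\ell',k}$ for $k<i$ and empty afterwards. For fixed $\ell$ and $i$, the absolute coefficients sum over $\ell'$ to at most $3\Delta|a_\ell|p_{\ell,i}r_{\ell,i}$. A node in the first set of the product chain lies in $A_{\ell,1}$ or $A_{\ell',1}$. Summing with the weights $\lambda_i$ gives load at most $2\cdot3\Delta\cdot\Delta$.

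For the variance, let $h_j$ be the martingale differences of $Q$. Since $q_i$ is $\mathcal F_{i-1}$-measurable,

$$\operatorname{Var}Q=\sum_{j<i}\lambda_i\,\mathbb E[h_j\xi_i^2].$$

For each $j$, take an independent uniform $U\in\{j,\dots,n\}$, and let $s'$ be $s$ with positions $j$ and $U$ exchanged. Primes denote evaluation at $s'$. The triples $(s,s',U)$ and $(s',s,U)$ have the same law. Given $\mathcal F_j$, the ordering $s'$ is uniform among those beginning with $s_1,\dots,s_{j-1}$. Indeed, each such ordering arises exactly once, with $U$ equal to the position of $s_j$ in it. Thus $\mathbb E[h_j(\xi_i')^2]=0$, and

$$\operatorname{Var}Q=\sum_{j<i}\lambda_i\,\mathbb E\big[h_j\big(\xi_i^2-(\xi_i')^2\big)\big].\tag{8}$$

Given $U=i$, both orderings are uniform. By Cauchy–Schwarz, the events $\{U=i\}$ contribute to (8) at most

$$\frac{8\Delta}n\sum_j\|h_j\|_{L^2}\sum_i\lambda_i\|\xi_i\|_{L^2}\le4\Delta\sqrt{\operatorname{Var}Q\cdot\mathbb EQ}.\tag{9}$$

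On $\{U\ne i\}$ we have $s_i'=s_i$. Suppress the index $\ell$, and put

$$e_i=\mathbf 1\{s_i\in A_i\}+p_i,\qquad w=\prod_{j<k<i}(1-p_k),$$

$$H=\mathbf 1\{U\ne i\}\,r_ie_iJ_{i-1}\mathbf 1\{s_j'\in A_j\},\qquad H'=\mathbf 1\{U\ne i\}\,r_ie_i'J'_{i-1}\mathbf 1\{s_j\in A_j\}.$$

By (6), $\sum_\ell|a_\ell|e_i\le3\Delta$.

Suppose that $J_{i-1}=1$ and $J'_{i-1}=0$. The violation in $s'$ must be at position $j$, because $s_j\notin A_j$ implies $s_j\notin A_U$ when $j<U<i$. Together with the symmetric statement, this gives

$$|\xi_i-\xi_i'|\,\mathbf 1\{U\ne i\}\le\sum_\ell|a_\ell|(H+H').$$

Terms with $w=0$ have $H=H'=0$ and are omitted. By Cauchy–Schwarz, the rest of (8) is at most $\sqrt{I_1I_2}$, where

$$I_1=\sum_{j<i}\sum_\ell\frac{\lambda_i|a_\ell|}{w}\,\mathbb E[h_j^2(H+H')],\qquad I_2=\sum_{j<i}\sum_\ell\lambda_i|a_\ell|\,w\,\mathbb E\big[(H+H')(|\xi_i|+|\xi_i'|)^2\big].$$

We have $\Pr\{s_j'\in A_j\mid s\}\le p_j$. Both $J_{i-1}e_i$ and $J'_{i-1}e_i'$ have conditional mean at most $2wp_i$ given $\mathcal F_j$. Therefore

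$$\mathbb E[H+H'\mid\mathcal F_j]\le2wp_ir_ie_j.$$

Summing over $i$, then $\ell$, then $j$ gives $I_1\le6\Delta\operatorname{Var}Q$.

By symmetry, the expectation in $I_2$ is at most $4\,\mathbb E[(H+H')\xi_i^2]$. Moreover,

$$\sum_{j<i}w\,\mathbb E[H+H'\mid s]\le e_i\sum_{j<i}\big(wp_j+J_{j-1}\mathbf 1\{s_j\in A_j\}\big)\le2e_i,$$

since both sums telescope. Hence $I_2\le24\Delta\,\mathbb EQ$. Adding (9), we obtain $\operatorname{Var}Q\le16\Delta\sqrt{\operatorname{Var}Q\cdot\mathbb EQ}$. ∎

**Lemma 2 (Bernstein inequality).** *For a chain statistic $Y$ and real $|\theta|\le1/(64\Delta)$,*
$$\log\mathbb Ee^{\theta(Y-\mathbb EY)}\le4\theta^2\sigma^2.$$
*If $\bar\sigma\ge\sigma$ and $0<y\le\bar\sigma/\Delta$, then $\Pr\{|Y-\mathbb EY|>65y\bar\sigma\}\le2e^{-y^2}$.*

*Proof.* By scaling, take $\theta=1$ and $\Delta\le1/64$. Write $\Psi(Y)=\log\mathbb Ee^{Y-\mathbb EY}$ and $Q=\sum_iq_i$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E[e^{2\xi_i}\mid\mathcal F_{i-1}]\le e^{4q_i}$. Thus $\mathbb Ee^{2(Y-\mathbb EY)-4Q}\le1$, and Cauchy–Schwarz gives

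$$\Psi(Y)\le\tfrac12\log\mathbb Ee^{4Q}=2\sigma^2+\tfrac12\Psi(4Q).$$

By Lemma 1, $4Q$ is a chain statistic with load at most $24\Delta^2\le1/64$ and variance at most $4096\Delta^2\sigma^2\le\sigma^2$. We may therefore iterate. Every iterate has $\Psi\le m/32$, because its $m$ martingale differences are bounded by $1/32$. The remainder thus tends to zero, and $\Psi(Y)\le2\sigma^2\sum_{k\ge0}2^{-k}=4\sigma^2$.

The tail bound is Markov's inequality with $\theta=\pm y/(64\bar\sigma)$. ∎

**Lemma 3 (Zero-free disc).** *If $X$ is a coverage statistic and $z\in\mathbb C$ satisfies $|z|\Delta\le1/6$, then $\mathbb Ee^{zX}\ne0$.*

*Proof.* Let $X(R)$ be the value of $X$ at a seed set $R$ of any size, and let $\chi_A(R)=\mathbf 1\{R\cap A=\emptyset\}$. For $x\notin R$,

$$X(R\cup x)-X(R)=\sum_{\ell:x\in A_\ell}a_\ell\chi_{A_\ell}(R).$$

Expanding the exponential and using $\chi_A\chi_B=\chi_{A\cup B}$ gives

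$$e^{zX(R\cup x)}=e^{zX(R)}\Big(1+\sum_Ac_x(A)\chi_A(R)\Big),\qquad\sum_A|c_x(A)|\le e^{1/6}-1<\tfrac15,\tag{10}$$

where the coefficients do not depend on $R$.

Put $Z_k(B)=\sum_{|R|=k}\chi_B(R)e^{zX(R)}$. We show by induction on $k\le m$ that $Z_k(\emptyset)\ne0$, and that $\rho_k(B)=Z_k(B)/Z_k(\emptyset)$ has modulus at most one for every $B\subseteq V$. This is clear for $k=0$.

Assume the claim for $k-1$. Counting $k$-sets with a marked element and using (10),

$$kZ_k(B)=(n_k-|B|)Z_{k-1}(B)+\sum_{x\notin B}\sum_Ac_x(A)Z_{k-1}(B\cup A\cup x).$$

The right side equals $n_kZ_{k-1}(\emptyset)\,[\beta\rho_{k-1}(B)+\delta_B]$, where $\beta=1-|B|/n_k$ and $|\delta_B|\le n/(5n_k)\le2/5$. Taking $B=\emptyset$ shows that $Z_k(\emptyset)\ne0$. It follows that

$$(1+\delta_\emptyset)\rho_k(B)=\beta\rho_{k-1}(B)+\delta_B.\tag{11}$$

Now use a second induction, on $|B|$. We have $\rho_k(\emptyset)=1$. If $\beta\le0$, no $k$-set avoids $B$, and $\rho_k(B)=0$. Otherwise choose $x\in B$. The difference $Z_k(B\setminus x)-Z_k(B)$ is a sum over sets containing $x$. Removing $x$ and applying (10) gives

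$$\rho_k(B\setminus x)-\rho_k(B)=\frac k{n_k}\cdot\frac{\rho_{k-1}(B)+\delta'}{1+\delta_\emptyset},\qquad|\delta'|\le\tfrac15.$$

Eliminate $\rho_{k-1}(B)$ using (11). With $\tau=k/(n_k\beta)>0$,

$$(1+\tau)\rho_k(B)=\rho_k(B\setminus x)+\tau\,\frac{\delta_B-\beta\delta'}{1+\delta_\emptyset}.$$

The last fraction has modulus at most $(3/5)/(3/5)=1$. Thus $\rho_k(B)$ is a convex combination of two points of the closed unit disc, which completes both inductions. ∎

**Lemma 4 (Normal approximation).** *A coverage statistic $X$ with $\sigma>0$ satisfies*
$$\sup_x|\Pr\{X-\mathbb EX\le\sigma x\}-\Phi(x)|\le C\Delta/\sigma.$$

*Proof.* Let $R=1/(64\Delta)$. By Lemma 3, $\psi(z)=\log\mathbb Ee^{z(X-\mathbb EX)}$ has an analytic branch on a neighborhood of $|z|\le R$, with $\psi(0)=0$. By Lemma 2, $\operatorname{Re}\psi(z)\le\psi(\operatorname{Re}z)\le4R^2\sigma^2$ on this disc. Carathéodory's inequality then bounds the $k$th Taylor coefficient of $\psi$ by $8R^{2-k}\sigma^2$. Hence the cumulants of $(X-\mathbb EX)/\sigma$ satisfy

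$$|\kappa_k|\le k!\,(512\Delta/\sigma)^{k-2},\qquad k\ge3.$$

A standardized variable with $|\kappa_k|\le k!\,a^{k-2}$ for all $k\ge3$ is within Kolmogorov distance $Ca$ of the standard normal law [22, Theorem 2.4]. ∎

**Lemma 5 (The scores recover the variance).** *For a coverage statistic $X$, the Euclidean norm of $D=D(X)$ satisfies*
$$\mathbb E\|D\|^2\le\sigma^2,\qquad\mathbb E\big|\|D\|^2-\sigma^2\big|\le19\Delta\sigma.$$
*If $\bar\sigma\ge\sigma$ and $1\le y\le\bar\sigma/\Delta$, then $\big|\|D\|^2-\sigma^2\big|\le Cy\Delta\bar\sigma$ with probability at least $1-6e^{-y^2}$.*

*Proof.* Given $\mathcal F_{i-1}$, the function $g_i$ is fixed, and $(s_i,s_{i+1})$ is a uniform pair of distinct nodes among the $n_i$ remaining ones. Hence

$$\mathbb E[D_i^2\mid\mathcal F_{i-1}]=q_i,\tag{12}$$

which proves the first claim. With $Q=\sum_{i\le m}q_i$, write

$$\|D\|^2-\sigma^2=(Q-\sigma^2)-q_m+R_0+R_1,$$

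where $R_0$ and $R_1$ are the sums of $D_i^2-q_i$ over even and odd $i<m$.

Since $D_i$ is $\mathcal F_{i+1}$-measurable, each of these sums is a martingale when time advances in steps of two. As $D_i^2\le2\Delta^2$, their increments are bounded by $2\Delta^2$, and their predictable variations total at most $2\Delta^2Q$. Thus $\mathbb E(|R_0|+|R_1|)\le2\Delta\sigma$. Also $\mathbb Eq_m\le\min(\Delta^2,\sigma^2)\le\Delta\sigma$, and Lemma 1 gives $\mathbb E|Q-\sigma^2|\le16\Delta\sigma$. This proves the second claim.

By Lemmas 1 and 2, $|Q-\sigma^2|\le Cy\Delta\bar\sigma$ outside an event of probability $2e^{-y^2}$. In that case $Q\le C\bar\sigma^2$. Freedman's inequality [23] states that a martingale with increments bounded by $a$ and predictable variation $\langle R\rangle$ satisfies

$$\Pr\{|R|\ge x,\ \langle R\rangle\le v\}\le2\exp\Big(-\frac{x^2}{2(v+ax)}\Big).$$

Apply it to $R_0$ and $R_1$ with $a=2\Delta^2$, $v=C\Delta^2\bar\sigma^2$, and $x$ a large multiple of $y\Delta\bar\sigma$. Finally, $q_m\le\Delta^2\le\Delta\bar\sigma$. ∎

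From now on, $\Delta$ and $\sigma$ have their meanings from Section 3. Let $\hat D=D(T(f-t))$ be the scores of Algorithm 1. By linearity,

$$\hat D=D(T(u))-(t-\bar F)\,D(T(1)).\tag{13}$$

**Lemma 6 (Effect of the ratio).** *For $1\le y\le c/\varepsilon$, with probability at least $1-Ce^{-y^2}$,*
$$|T(u)|\le Cy\sigma,\qquad|t-\bar F-T(u)|\le Cy^2\varepsilon\sigma,\qquad\|\hat D-D(T(u))\|+|\hat\sigma-\sigma|\le Cy\varepsilon\sigma.$$

*Proof.* With the stated probability, Lemma 2 gives $|T(u)|\le Cy\sigma$ and $|T(1)-1|\le Cy\sqrt\Lambda\le1/2$. This proves the first two bounds.

The gains of $T(1)$ lie in $[0,\Lambda]$. Among the gains used in (3), a node first discovered by $s_k$ can contribute only to $g_{k-1}(s_k)$, $g_k(s_k)$ and $g_k(s_{k+1})$. Hence $\|D(T(1))\|^2\le\frac32\Lambda T(1)$. The last bound now follows from (13) and Lemma 5. ∎

*Proof of Theorem 1.* In (a)–(c) we may assume that $\varepsilon$ is below a small absolute constant.

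(a) Let $|x|\le1/(2\varepsilon)$ and $X=T(u)-\sigma xT(1)$. Since $T(1)>0$, the events $\{t-\bar F\le\sigma x\}$ and $\{X\le0\}$ coincide. The statistic $X$ has mean $-\sigma x$ and load at most $\Delta+\sigma|x|\Lambda\le\sigma\varepsilon$. Its standard deviation $\sigma_x$ satisfies $|\sigma_x/\sigma-1|\le|x|\varepsilon\le1/2$. By Lemma 4,

$$|\Pr\{X\le0\}-\Phi(x\sigma/\sigma_x)|\le C\varepsilon.$$

Also $|\Phi(x\sigma/\sigma_x)-\Phi(x)|\le2\varepsilon x^2\Phi'(2x/3)\le C\varepsilon$. Larger $|x|$ are covered by monotonicity, since $1-\Phi(1/(2\varepsilon))\le C\varepsilon$.

(b) The event $\mathcal E=\{T(1)\ge1/2\}$ fails with probability at most $4\Lambda$. By (13), Lemma 5 and Cauchy–Schwarz,

$$\mathbb E\big[\|\hat D-D(T(u))\|\,\mathbf 1_{\mathcal E}\big]\le2\,\mathbb E\big[|T(u)|\,\|D(T(1))\|\big]\le2\sigma\sqrt\Lambda.$$

Lemma 5 also gives $\mathbb E\big|\|D(T(u))\|-\sigma\big|\le19\Delta$, and every coordinate of $D(T(u))$ is bounded by $\sqrt2\Delta$. Therefore

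$$\mathbb E\big[(|\hat\sigma-\sigma|+\max_i|\hat D_i|)\,\mathbf 1_{\mathcal E}\big]\le C\varepsilon\sigma.$$

In particular, $\mathcal E\cap\{\hat\sigma\ge\sigma/2\}$ fails with probability at most $C\varepsilon$. When $\hat\sigma\ge\sigma/2$, the classical Berry–Esseen theorem for the independent summands $\gamma_i\hat D_i$ gives

$$\sup_x|{\Pr}^*\{t^*-t\le\sigma x\}-\Phi(x)|\le\frac C\sigma\big(|\hat\sigma-\sigma|+\max_i|\hat D_i|\big).\tag{14}$$

Take expectations and add (a).

(c) Apply Lemma 6 with $y=\sqrt{\log(1/\varepsilon)}$. Outside an event of probability $C\varepsilon$, we have $|\hat\sigma/\sigma-1|\le Cy\varepsilon$. Now use (a) and the bound $\sup_z|\Phi(z(1+a))-\Phi(z)|\le C|a|$ for $|a|\le1/2$.

(d) It suffices to find a coverage statistic $X$, with load $o(\sigma)$ and variance $(1+o(1))\sigma^2$, such that

$$t-\bar F=X-\mathbb EX+o_P(\sigma),\qquad\|\hat D-D(X)\|=o_P(\sigma).\tag{15}$$

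Indeed, Lemma 4 then gives asymptotic normality, and Lemma 5 shows that the right side of (14) tends to zero in probability.

Choose $\delta\to0$ so slowly that $\mathcal L(\delta)\le\delta^2$ eventually. Put $V_\delta=\{x:\Delta_x>\delta\sigma\}$. Obtain $X$ from $T(u)$ by replacing each set $B_v$ with $B_v\setminus V_\delta$, keeping the coefficients. Its load is at most $\delta\sigma$, and $|T(u)-X|\le\sum_{x\in S\cap V_\delta}\Delta_x$. Two given nodes are both seeds with probability at most $(m/n)^2$, so

$$\mathbb E(T(u)-X)^2\le\sigma^2\big(\mathcal L(\delta)+\mathcal L(\delta)^2/\delta^2\big)=o(\sigma^2).$$

Thus $X$ has mean $o(\sigma)$ and the required variance. Lemma 5, applied to $T(u)-X$, gives $\|D(T(u))-D(X)\|=o_P(\sigma)$. Finally, $\operatorname{Var}T(1)\to0$ gives $T(1)\to1$ and, by Lemma 5, $\|D(T(1))\|\to0$ in probability. With (13), this proves (15). ∎

**The original GraphBoot estimator.** Estimator (2) of [1] weights seeds and other nodes separately. We read its wave sums as running over distinct nodes, with exact inclusion probabilities. Let $\hat\mu$ be the mean degree of the seeds, and put

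$$T_0(h)=\frac1m\sum_{v\in S}h_v,\qquad T_1(h)=\frac1n\sum_{v\in\mathcal S\setminus S}\frac{h_v}{\pi_v-m/n}.$$

The estimator is

$$\tilde t=\frac{T_0(f)+\hat\mu T_1(f)}{T_0(1)+\hat\mu T_1(1)}.$$

Both $T_0(h)$ and $T_1(h)$ are coverage statistics, because $\mathbf 1\{v\in\mathcal S\setminus S\}=\mathbf 1\{S\cap B_v\ne\emptyset\}-\mathbf 1\{v\in S\}$. Let $\mu$ and $\nu$ be the mean and the coefficient of variation of the degrees. Let $\tilde\sigma^2>0$ be the variance of $X=(T_0(u)+\mu T_1(u))/(1+\mu)$.

**Corollary 1.** *Suppose that $d\ge1$, no node is isolated, and $(1+\nu)M\Lambda/\tilde\sigma\to0$. Run the multiplier step of Algorithm 1 with the scores*
$$\frac{D(T_0(f-\tilde t))+\hat\mu\,D(T_1(f-\tilde t))}{1+\hat\mu}.$$
*Then the Kolmogorov distance between the bootstrap law and the law of $\tilde t-\bar F$ tends to zero in probability.*

*Proof.* Each $v$ has a neighbor, so $\pi_v-m/n\ge m(n-m)/(n(n-1))\ge m/(2n)$. Hence $\pi_v\le3(\pi_v-m/n)$. For $|h|\le1$, the unbiased statistics $T_0(h)$ and $T_1(h)$ therefore have load at most $6\Lambda$. By (7), their variances are at most $36\Lambda$. In particular $\tilde\sigma\le6M\sqrt\Lambda$, which forces $\Lambda\to0$. Also, $X$ has load $o(\tilde\sigma)$.

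The weight $\hat\mu/(1+\hat\mu)$ differs from $\mu/(1+\mu)$ by at most $|\hat\mu-\mu|/\mu=O_P(\nu/\sqrt m)=O_P(\nu\sqrt\Lambda)$. The statistics $T_0(u)$ and $T_1(u)$ are $O_P(M\sqrt\Lambda)$, and so are their score vectors by Lemma 5. Replacing $\hat\mu$ by $\mu$ in their weighted averages therefore costs $O_P(\nu M\Lambda)=o_P(\tilde\sigma)$.

The denominator of $\tilde t$, divided by $1+\hat\mu$, is $1+O_P(\sqrt\Lambda)$. Replacing $\tilde t$ by $\bar F$ in the scores costs $O_P(\tilde\sigma\sqrt\Lambda)$. Thus (15) holds for $\tilde t$ and $\tilde\sigma$, and the argument following (15) applies. ∎

**Many features and the choice of waves.** Consider $N\ge2$ features, each with its own number of waves and with $\sigma_j>0$. Use the same seeds and the same standard normal multipliers for all of them. Put

$$W_j=\frac{t_j-\bar F_j}{\hat\sigma_j},\qquad W_j^*=\frac{t_j^*-t_j}{\hat\sigma_j},$$

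with the value zero if $\hat\sigma_j=0$. Let $\varepsilon$ now be the largest of the $N$ influence parameters.

**Theorem 2 (Simultaneous bootstrap).** *Let $2\le m\le n/2$ and $\eta=(\varepsilon\log m)^{1/4}\log(2N)$. With probability at least $1-C\eta$,*
$$\sup_R|{\Pr}^*\{W^*\in R\}-\Pr\{W\in R\}|\le C\eta,$$
*where $R$ ranges over closed axis-parallel rectangles. If $z^*$ is the conditional $(1-\alpha)$-quantile of $\max_j|W_j^*|$, then the intervals $t_j\pm z^*\hat\sigma_j$ have simultaneous coverage within $C\eta$ of $1-\alpha$.*

*Proof.* Assume that $\eta$ is small, and put $L=\log(2N)$. Append the negatives of all coordinates, so that it suffices to treat sets $\{w\le x\}$ in $\mathbb R^{2N}$. Let $X$ be the vector of the standardized statistics $T(u)/\sigma$. Its coordinates have variance one and load at most $\varepsilon$. Let $G$ be a centered Gaussian vector with the same covariance matrix $\Sigma$. We use two published facts:

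- $\Pr\{G\le x+a\}-\Pr\{G\le x\}\le Ca\sqrt L$ for every scalar $a>0$ (Nazarov's inequality; see [24]).
- If a centered Gaussian vector $G'$ has covariance entrywise within $a$ of $\Sigma$, then $\sup_x|\Pr\{G'\le x\}-\Pr\{G\le x\}|\le C\sqrt a\,L$ [25, Proposition 2.1].

*Step 1: conditional covariances.* We first show that $\mathbb Eq_i$ is nondecreasing in $i$ for every scalar coverage statistic. Draw a uniform pair $(x,x')$ of distinct nodes, and then draw $s_1,s_2,\dots$ from the other nodes. Put $\zeta_i=g_i(x)-g_i(x')$. As in (12), $\mathbb Eq_i=\frac{n_{i+1}}{2n_i}\mathbb E\zeta_i^2$.

Only sets $A_\ell$ containing exactly one of $x,x'$ contribute to $\zeta_i$. If such a set has been avoided so far, then $s_i$ avoids it with probability

$$1-\frac{|A_\ell|-1}{n_i-2}=(1-p_{\ell,i+1})\frac{n_{i+1}}{n_{i+2}}.$$

Hence $\mathbb E[\zeta_{i+1}\mid x,x',s_1,\dots,s_{i-1}]=(n_{i+1}/n_{i+2})\zeta_i$. Jensen's inequality gives $\mathbb Eq_{i+1}\ge\mathbb Eq_i$. Consequently $(m-i+1)\mathbb Eq_i$ is at most the variance of the statistic.

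For a coverage statistic, $p_{\ell,i}r_{\ell,i}$ is also nondecreasing in $i$. By (6), Lemma 1 therefore applies with the single nonzero weight $\lambda_i=m-i+1$. Applied to $X_j\pm X_k$, it shows that $(m-i+1)q_i$ has load and variance at most $C\varepsilon^2$.

Now let $\xi_i$ be the vector martingale differences of $X$, let $\mathbf q_i$ be their conditional covariance matrices, and let $\Sigma_i=\mathbb E\mathbf q_i$. Write $\|\cdot\|_\infty$ for the largest absolute entry. Use polarization, Lemma 2 with $\theta=\sqrt L/\varepsilon$, and the bound $\mathbb E\max_kY_k\le\theta^{-1}\log\sum_k\mathbb Ee^{\theta Y_k}$. This gives

$$\|\Sigma_i\|_\infty\le\frac1{m-i+1},\qquad\mathbb E\|\mathbf q_i-\Sigma_i\|_\infty\le\frac{C\varepsilon\sqrt L}{m-i+1}.\tag{16}$$

*Step 2: Gaussian approximation.* Put $\delta=\eta/\sqrt L$. Fix a smooth $\varphi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

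$$\varphi(w)=\varphi_0\Big(L^{-1}\log\sum_je^{L(w_j-x_j)/\delta}\Big).$$

Then $\mathbf 1\{w\le x\}\le\varphi(w)\le\mathbf 1\{w\le x+2\delta\}$. Differentiation, as in [21], gives $\sum_{j,k}|\partial_{jk}\varphi|\le CL/\delta^2$ and

$$\sum_{j,k,l}\ \sup_{\|h\|_\infty\le\delta/L}|\partial_{jkl}\varphi(w+h)|\le CL^2/\delta^3.$$

The supremum costs only a constant factor, since such a shift changes each normalized exponential weight by a factor of at most $e^2$.

Take independent $Z_i\sim N(0,\Sigma_i)$, independent of the seeds. Replace $\xi_i$ by $Z_i$ one index at a time, expanding $\varphi$ around $Y_i=\sum_{k<i}\xi_k+\sum_{k>i}Z_k$. The first-order terms have mean zero. The means of the second-order terms differ by at most $CL\delta^{-2}\,\mathbb E\|\mathbf q_i-\Sigma_i\|_\infty$.

Since $\|\xi_i\|_\infty\le2\varepsilon\le\delta/L$, conditioning on $\mathcal F_{i-1}$ and the Gaussian vectors bounds the remainder for $\xi_i$ by $CL^2\delta^{-3}\varepsilon\,\mathbb E\|\mathbf q_i\|_\infty$. For $Z_i$, use

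$$\mathbb E\varphi(Y_i+Z_i)-\mathbb E\varphi(Y_i)=\frac12\int_0^1\sum_{j,k}(\Sigma_i)_{jk}\,\mathbb E\,\partial_{jk}\varphi(Y_i+\sqrt a\,Z_i)\,da.$$

The coordinates of $Z_i$ have variance at most $\varepsilon^2$, so $\mathbb E\|Z_i\|_\infty\le C\varepsilon\sqrt L$. The remainder for $Z_i$ is thus at most $CL^{5/2}\delta^{-3}\varepsilon\|\Sigma_i\|_\infty$. Summing over $i$ with (16),

$$|\mathbb E\varphi(X)-\mathbb E\varphi(G)|\le C\varepsilon\log m\,\big(L^{3/2}\delta^{-2}+L^{5/2}\delta^{-3}\big)\le C\eta.$$

Apply this at $x$ and at $x-2\delta$. Nazarov's inequality gives $\sup_x|\Pr\{X\le x\}-\Pr\{G\le x\}|\le C\eta$.

*Step 3: the bootstrap.* Put $y^2=2L+\log m$, so that $y^2\varepsilon\le C\eta^4/L^3$. Apply Lemma 6 to every coordinate, and Lemma 5 to every $X_j\pm X_k$ with $\bar\sigma=2$. The total failure probability is at most $C/m\le C\varepsilon^2\le C\eta$.

Outside the failure event, $\|W-X\|_\infty\le Cy^2\varepsilon$, and $W^*$ is conditionally Gaussian with covariance entrywise within $Cy\varepsilon$ of $\Sigma$. By Step 2 and the two cited facts, the law of $W$ and this conditional law are both within $C\eta$ of the law of $G$ on the sets considered. This proves the first claim.

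On the same event, $z^*$ lies between the $(1-\alpha-C\eta)$- and $(1-\alpha+C\eta)$-quantiles of the continuous variable $\|G\|_\infty$. Levels outside $(0,1)$ are read as giving $0$ or $\infty$. The coverage claim follows. ∎

Listing one feature with several wave numbers shows that coverage remains at least $1-\alpha-C\eta$ after any data-driven choice among them, such as the Gini elbow choice of waves in [1]. Listing indicators $\mathbf 1\{f_v\le x_j\}$ gives a confidence band for the feature distribution on a grid.

## 5 Synthetic Networks

We analyze one family of networks exactly. It consists of $K$ disjoint cliques of size $k+1$, where $k\ge1$ is fixed. We take $d=1$ and features that are constant on each clique.

### 5.1 Node Resampling and Homophily

Give half of the cliques the value $1$ and the others the value $0$. Let $m\to\infty$ with $m^2/K\to0$. All degrees are equal, the sample size diverges, and the observed fraction vanishes, as required in [1, Theorem 1].

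With probability tending to one, the seeds lie in distinct cliques. Then $\tilde t$ is the seed mean, so $2\sqrt m(\tilde t-\bar F)$ is asymptotically standard normal.

GraphBoot independently resamples the $m$ seed values and the $km$ neighbor values. The two lists have the same empirical distribution, whose variance tends to $1/4$. A replicate averages the two resampled means with weights $1-\omega$ and $\omega$. It is asymptotically normal, and the ratio of its variance to the true variance tends to

$$(1-\omega)^2+\omega^2/k.$$

This is less than one for every fixed $\omega\in(0,1)$, so the two limit laws differ.

The probabilities $m/n$ and $km/n$ used in [1] give $\omega=1/2$. The limiting coverage of a nominal 95% interval is then $2\Phi\big(1.96\sqrt{(k+1)/(4k)}\big)-1$. This is below 84% for every $k$ and is about 67% for large $k$. In the same example $\varepsilon\sim2/\sqrt m$, so Algorithm 1 has expected error $O(m^{-1/2})$.

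### 5.2 Optimality of the Rate

Since $\varepsilon\ge m^{-1/2}$ always, the next result covers the whole informative range of Theorem 1(b), up to constants. The obstruction comes from the discreteness of the estimator.

**Proposition 1.** *Fix $m\ge2$ and $\theta\in[1/m,1/2]$. For all large $K$, there are two feature maps on this network, each with $(m\theta)^{-1/2}\le\varepsilon\le2(m\theta)^{-1/2}$, that have the following property. For every function $\hat H$ computed from the graph and the sample, at least one of the two maps gives*
$$\mathbb E\sup_x|\hat H(x)-\Pr\{t-\bar F\le x\}|\ge c\varepsilon.$$

*Proof.* The first map equals $1$ on $\lfloor\theta K\rfloor$ cliques and $0$ elsewhere. The second equals $1$ on one further clique.

As $K\to\infty$, the seeds lie in distinct cliques with probability tending to one. For both maps, the law of $mt$ therefore converges in total variation to $\mathrm{Bin}(m,\theta)$. Moreover, $\Lambda\to1/m$, $\Delta\to(1-\theta)/m$ and $\sigma^2\to\theta(1-\theta)/m$. Hence $\varepsilon\sqrt{m\theta}\to\sqrt{1-\theta}+\sqrt\theta\in(1,\sqrt2]$.

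The estimator $t$ is a fraction with denominator at most $m$, and distinct such fractions differ by at least $1/m^2$. The two values of $\bar F$ differ by $1/K<1/m^2$. The two laws of $t-\bar F$ thus have disjoint supports. By Chebyshev's inequality for the binomial law, each has an atom of mass at least $c/\sqrt{m\theta}$. Their Kolmogorov distance is at least half of this mass.

The two maps produce identical data unless a seed falls in the extra clique, which has probability at most $m/K$. On the event of identical data, the two errors of $\hat H$ sum to at least that Kolmogorov distance. Taking expectations completes the proof. ∎

## 6 Conclusion

Discounted first-discovery scores recover the sampling variance of a snowball estimator even when the waves overlap heavily. With exact inclusion probabilities and at most $n/2$ seeds, the resulting bootstrap has expected error $O(\varepsilon)$ on every undirected network, and this order is optimal in the worst case.

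Two limitations remain. We do not claim that the rate in Theorem 2, or the logarithm in Theorem 1(c), is optimal. Also, $\varepsilon$ ignores cancellation of features within a ball, so it can be large when the balls are very large and the features show no homophily. A bound that uses this cancellation is a natural next step.
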